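# Almost Orthogonal Group-and-Shuffle Matrices: Sharp Stability of Orthogonal Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-and-Shuffle matrices are products of block-diagonal matrices and fixed permutations. An orthogonal matrix of this kind with two or three factors is known to admit orthogonal blocks. We ask whether this property is stable: if a Group-and-Shuffle matrix satisfies $\|A^\top A-I\|\le\delta$, is it close to one with orthogonal blocks? We answer the question for the $m$-factor perfect shuffle on $b^m$ coordinates and for block butterflies. In the spectral norm, the worst-case distance is $\Theta(\min\{1,\delta+m\delta^2\})$, with absolute constants. In the Frobenius norm, there is no loss in depth or dimension. In particular, some orthogonal matrices are approximated to spectral error $o(1)$ with unconstrained blocks, while orthogonal blocks leave error at least $1-o(1)$.

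## 1 Introduction

Gorbunov et al. [2024] introduced Group-and-Shuffle ($\mathcal{GS}$) matrices as a cheap parametrization of orthogonal transforms for fine-tuning and for 1-Lipschitz networks. They impose orthogonality on each block separately. Their Theorem 1 justifies this for two factors, by showing that no orthogonal matrix of the class is lost.

However, that theorem assumes exact orthogonality. A structured approximation of an orthogonal matrix is only almost orthogonal, and so is a layer trained with an orthogonality penalty. An unstructured matrix can be repaired by taking its polar factor, but this generally destroys the $\mathcal{GS}$ structure. We therefore ask:

*How far can an almost orthogonal $\mathcal{GS}$-matrix be from all $\mathcal{GS}$-matrices with orthogonal blocks?*

To our knowledge, this question has not been considered before. We study it for a family of wirings that includes all two-factor classes, the perfect shuffle that produces dense $b^m\times b^m$ matrices with $m$ factors, and the block butterflies of BOFT [Liu et al., 2024].

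Our contributions:

- We give a rounding algorithm with spectral error at most $\delta+2m\delta^2$, where $\delta=\|A^\top A-I\|\le1/2$ (Theorem 1).
- We show that the Frobenius distance to orthogonal blocks is at most $\|A^\top A-I\|_F$, for every depth (Theorem 2).
- We prove that the spectral bound is optimal up to an absolute constant, for every block size, until it reaches order one (Theorem 3). This is the main result. It holds even if the approximating blocks are only required to be contractions.

## 2 Orthogonal blocks

The class $\mathcal{GS}(P_{m+1},\dots,P_1)$ consists of the products
$$P_{m+1}B_mP_m\cdots B_1P_1,$$
where the $P_t$ are fixed permutation matrices and the $B_t$ are block-diagonal with fixed block sizes. Throughout, blocks are real and square. Every orthogonal matrix in this class admits orthogonal blocks when $m=2$ [Gorbunov et al., 2024] and when $m=3$ [Aliev and Rakhuba, 2026].

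We write $\|\cdot\|$ for the spectral norm and $\operatorname{dist}$ for the distance in this norm. We call $\|A^\top A-I\|$ the *defect* of $A$. The symbol $\preceq$ denotes the semidefinite order. Constants hidden in $O(\cdot)$ are absolute.

## 3 Nested $\mathcal{GS}$-matrices

### 3.1 Definition of nested wirings

The *block algebra* of a partition of $\{1,\dots,n\}$ consists of the matrices whose $(i,j)$ entry vanishes unless $i$ and $j$ lie in the same part. We can move all permutations in a $\mathcal{GS}$ product to the left and discard their product, which changes neither defects nor distances. Each factor then belongs to a block algebra.

**Definition 3.1.** A *wiring* is a sequence of block algebras $\mathcal B_1,\dots,\mathcal B_m$, called layers. We set
$$\mathcal G=\{B_m\cdots B_1:\ B_t\in\mathcal B_t\}.$$
The subsets $\mathcal G^{\rm orth}\subset\mathcal G^{\rm con}\subset\mathcal G$ are obtained by requiring all $B_t$ to be orthogonal, or to satisfy $\|B_t\|\le1$, respectively.

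Let $\mathcal R_t$ be the block algebra generated by $\mathcal B_1,\dots,\mathcal B_t$, and let $\mathcal L_t$ be the one generated by $\mathcal B_{t+1},\dots,\mathcal B_m$. The wiring is *nested* if
$$\mathcal R_t\cap\mathcal L_t\subset\mathcal B_t\cap\mathcal B_{t+1}\qquad(1\le t<m).$$

Every wiring with two layers is nested. Our main example is the following.

**Definition 3.2.** The *butterfly* $\mathrm{Bf}(b,m,s)$ has indices consisting of $m$ digits in $\{0,\dots,b-1\}$ and a channel in $\{1,\dots,s\}$. Two indices lie in the same block of layer $t$ if they agree in all digits except possibly digit $t$.

This wiring is nested, since $\mathcal R_t\cap\mathcal L_t$ only mixes channels. The case $b=2$ is the block butterfly with $2s\times2s$ blocks. The case $s=1$ is the class of Gorbunov et al. with $n=b^m$ and perfect shuffles $P_{(n/b,\,n)}$. Indeed, a block-diagonal factor changes only the last base-$b$ digit, and the shuffle rotates the digits.

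### 3.2 Balancing the factors

Let $E_t$ set to zero all entries outside the blocks of $\mathcal R_t$. This map preserves the order $\preceq$, fixes $I$, and satisfies $E_t(XYZ)=XE_t(Y)Z$ for $X,Z\in\mathcal R_t$.

**Proposition 1.** *For a nested wiring, every invertible $A\in\mathcal G$ has a factorization whose partial products $C_t=B_t\cdots B_1$ satisfy $C_t^\top C_t=E_t(A^\top A)$ for $1\le t\le m$.*

*Proof.* Take any factorization. For $1\le t<m$, put
$$L_t=B_m\cdots B_{t+1},\qquad D_t=E_t(L_t^\top L_t)^{1/2},$$
and let $D_0=D_m=I$. For $1\le t<m$, the matrix $D_t$ is positive definite and lies in $\mathcal R_t\cap\mathcal L_t$. Hence $D_tB_tD_{t-1}^{-1}\in\mathcal B_t$ for all $t$. These new factors have product $A$ and partial products $D_tC_t$. Finally, $E_t(A^\top A)=C_t^\top D_t^2C_t$. ∎

> **Algorithm 1** Rounding $A=B_m\cdots B_1$ to orthogonal blocks
>
> 1. Compute the matrices $D_t$ of Proposition 1.
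> 2. Let $U_t$ be the orthogonal polar factor of $D_tB_tD_{t-1}^{-1}$, computed block by block.
> 3. Return $U=U_m\cdots U_1$.

## 4 Almost orthogonal $\mathcal{GS}$-matrices

Step 2 may move each factor by an amount of order $\delta$, which suggests an error of order $m\delta$. In fact, the first-order errors telescope.

**Theorem 1.** *Let the wiring be nested, and let $A\in\mathcal G$ have defect at most $\delta\le1/2$. Then Algorithm 1 returns $U\in\mathcal G^{\rm orth}$ with*
$$\|A-U\|\le\delta+2(m-1)\delta^2 .$$

*Proof.* Use the factorization of Proposition 1. Write the polar decompositions $C_t=Q_tS_t$, with $Q_0=S_0=I$. The spectrum of every $S_t$ lies in $[\sqrt{1-\delta},\sqrt{1+\delta}]$.

Let $R_t$ be the orthogonal polar factor of $Y_t=S_tS_{t-1}^{-1}$. Since $B_t=Q_tY_tQ_{t-1}^\top$, we have $U_t=Q_tR_tQ_{t-1}^\top$. Thus $U=Q_mR_m\cdots R_1$, whereas $A=Q_mS_m$. As $R_1=I$,
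$$\|A-U\|\le\|S_m-I\|+\sum_{t=2}^m\|R_t-I\| .$$
The first term is at most $\delta$.

The skew-symmetric part of $Y_t$ is the commutator $\frac12[S_t-I,\,S_{t-1}^{-1}-I]$. Its norm is at most $(0.59\,\delta)(0.83\,\delta)\le\delta^2/2$. Also $\|Y_t-I\|\le\sqrt3-1<3/4$. For every complex unit vector $u$ we therefore have
$$|\operatorname{Im}u^*Y_tu|\le\delta^2/2,\qquad \operatorname{Re}u^*Y_tu\ge1/4 .$$
Write $Y_t=R_tH$ with $H\succ0$. If $R_tu=e^{i\varphi}u$, then $u^*Y_tu=e^{i\varphi}u^*Hu$, so $\varphi$ is the argument of $u^*Y_tu$. It follows that $|\varphi|\le2\delta^2$, and hence $\|R_t-I\|\le2\delta^2$. ∎

In the Frobenius norm, a different rounding removes the dependence on depth. Its inductive step is the triangularization that Aliev and Rakhuba [2026] use for exactly orthogonal matrices with three factors.

**Theorem 2.** *Let the wiring be nested, or let $m=3$. For every invertible $A\in\mathcal G$ there is $U\in\mathcal G^{\rm orth}$ with*
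$$\|A-U\|_F^2\le\operatorname{tr}(A^\top A)-n-\log\det(A^\top A).$$
*If the defect of $A$ is at most $1/2$, then $\|A-U\|_F\le\|A^\top A-I\|_F$.*

*Proof.* The second claim follows from the first, because $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The first is equivalent to
$$\operatorname{tr}(U^\top A)\ge n+\log|\det A|. \tag{1}$$
We prove (1) by induction on $m$. For $m=1$, take the polar factor and apply $\sigma\ge1+\log\sigma$ to the singular values.

Let $m\ge3$, and let $\mathcal I$ be the block algebra generated by $\mathcal B_2,\dots,\mathcal B_{m-1}$. Order the indices so that the blocks of $\mathcal I$ are consecutive, and let $E$ extract these blocks. Blockwise QR and RQ decompositions give $B_m=Q_mT_m$ and $B_1=T_1Q_1$. Here $Q_j,T_j\in\mathcal B_j$, the $Q_j$ are orthogonal, and the $T_j$ are upper triangular.

The matrix $Y=Q_m^\top AQ_1^\top$ is block upper triangular with respect to $\mathcal I$. Its block-diagonal part is
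$$A'=E(T_m)\,B_{m-1}\cdots B_2\,E(T_1).$$
We have $E(T_m)\in\mathcal B_{m-1}$ and $E(T_1)\in\mathcal B_2$, by nestedness or because $m=3$. So $A'$ belongs to the class of the inner wiring, which is nested, and $|\det A'|=|\det A|$. Choose $U'$ satisfying (1) for $A'$, and put $U=Q_mU'Q_1$. Then
$$\operatorname{tr}(U^\top A)=\operatorname{tr}(U'^\top Y)=\operatorname{tr}(U'^\top A'),$$
which proves (1).

For $m=2$, insert the diagonal matrices as a middle layer. Apply the case $m=3$ and absorb the resulting signs into a neighboring factor. ∎

## 5 Deep $\mathcal{GS}$-matrices

The term $m\delta^2$ in Theorem 1 comes from the small rotations $R_t$. We now show that such rotations can accumulate, and that no other choice of blocks can reproduce them.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $b\ge2$, $m,s\ge1$ and $0<\delta\le1/2$, the class $\mathcal G$ of $\mathrm{Bf}(b,m,s)$ contains a matrix $A$ with defect at most $\delta$ and*
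$$\operatorname{dist}(A,\mathcal G^{\rm con})\ge c\min\{1,\ \delta+m\delta^2\}.$$
*Moreover, $A$ can be chosen so that this distance is at least $1-o(1)$ as $m\delta^2\to\infty$, uniformly in $b$ and $s$.*

*Proof.* See Appendix D. The construction is described below. ∎

The distance to $\mathcal G^{\rm orth}$ never exceeds $3$, and $\mathcal G^{\rm orth}\subset\mathcal G^{\rm con}$. Theorems 1 and 3 therefore give, for every butterfly,
$$\max_{A\in\mathcal G,\ \|A^\top A-I\|\le\delta}\operatorname{dist}(A,\mathcal G^{\rm orth})=\Theta\big(\min\{1,\ \delta+m\delta^2\}\big).$$
Thus the distance is $O(\delta)$ exactly when $\delta=O(1/m)$. It tends to zero exactly when $\delta=o(m^{-1/2})$.

### 5.1 A five-factor matrix

We work in $\mathrm{Bf}(2,5,1)$ and write $\mathbb R^{32}=\mathbb R^2\otimes\mathbb R^2\otimes\mathbb R^8$. The last three digits of an index form its *tail*. Let $e_0,e_1,e_2,e_3\in\mathbb R^8$ be the basis vectors with tails $000,100,010,001$.

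A $2\times2$ block acting on the pair $(e_0,e_i)$ changes only digit $i+2$. Define $8\times8$ matrices $F$ and $M_\varepsilon$ by applying such blocks in the order $i=1,2,3$. Their blocks are, respectively,
$$\frac1{\sqrt i}\begin{pmatrix}\sqrt{i-1}&1\\-1&\sqrt{i-1}\end{pmatrix},\qquad
\begin{pmatrix}\sqrt{1+\sigma_i^2}&\sigma_i\\ \sigma_i&\sqrt{1+\sigma_i^2}\end{pmatrix},\quad \sigma_i=\frac{\varepsilon}{\sqrt{1+(3-i)\varepsilon^2}} .$$
The matrix $F$ is orthogonal and $M_0=I$. For $\xi=\xi_1e_1+\xi_2e_2+\xi_3e_3$, direct multiplication gives
$$e_0^\top F\xi=\frac{\xi_1+\xi_2+\xi_3}{\sqrt3},\qquad e_0^\top M_\varepsilon\xi=\varepsilon(\xi_1+\xi_2+\xi_3), \tag{2}$$
$$e_i^\top M_\varepsilon\xi=\xi_i+\varepsilon^2\Big(\frac{\xi_i}2+\sum_{j<i}\xi_j\Big)+O(\varepsilon^4\|\xi\|)\qquad(i=1,2,3). \tag{3}$$

Let $G_\varepsilon$ be the product of the following five layers.

- Layer 1 applies the normalized Hadamard matrix to digit 1.
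- Layer 2 applies it to digit 2 if digit 1 equals $1$.
- Layers 3–5 apply $F$ to the tail if digit 2 equals $0$, and $M_\varepsilon$ otherwise.

Let $W\in\mathbb R^{8\times2}$ have orthonormal columns spanning the vectors $\xi$ above with $\xi_1+\xi_2+\xi_3=0$. Its nonzero rows $w_1^\top,w_2^\top,w_3^\top$ sum to zero, and any two of them are linearly independent. Put
$$\Psi=(1,0)^\top\otimes I_2\otimes W,\qquad \Phi=G_0\Psi .$$
Both matrices are $32\times4$ with orthonormal columns. After two layers have acted on $\Psi$, the rows with leading digits $y_1y_2$ form the matrix $2^{-1/2}q_{y_1y_2}^\top\otimes W$, where
$$q_{00}=\binom10,\quad q_{01}=\binom01,\quad q_{10}=\frac1{\sqrt2}\binom11,\quad q_{11}=\frac1{\sqrt2}\binom1{-1}.$$

Let $\Pi$ be the coordinate projector onto the indices with first digit $0$ and tail $100$, $010$ or $001$. Let $\Pi'$ project onto the indices with nonzero tail. By (2),
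$$\Pi\Psi=\Psi,\qquad \Pi'G_\varepsilon\Psi=G_\varepsilon\Psi. \tag{4}$$

### 5.2 Stacking without increasing the defect

The defect of a Kronecker power of $G_\varepsilon$ grows with the power. We avoid this by applying each copy only on selected coordinates. Let $G^{(j)}$ denote $G_\varepsilon$ acting on factor $j$ of $(\mathbb R^{32})^{\otimes k}$, and set
$$\Theta_j=\Pi'^{\otimes(j-1)}\otimes I\otimes\Pi^{\otimes(k-j)},\qquad A_j=I-\Theta_j+G^{(j)}\Theta_j,\qquad A=A_k\cdots A_1 .$$
The projector $\Theta_j$ is diagonal and does not depend on the digits of factor $j$. Hence $A$ belongs to the class of $\mathrm{Bf}(2,5k,1)$. By (4),
$$A\Psi^{\otimes k}=(G_\varepsilon\Psi)^{\otimes k}. \tag{5}$$

**Proposition 2.** *For $\varepsilon$ below an absolute constant, the defect of $A$ is $O(\varepsilon)$, uniformly in $k$.*

The proof is in Appendix B.

For $m\ge5k$, we embed this construction in $\mathrm{Bf}(b,m,s)$. We use the indices whose first $5k$ digits are binary, whose other digits are zero, and whose channel is $1$. Every layer is extended by the identity, so the defect does not change. Let $\Psi_k$ and $\Phi_k$ be $\Psi^{\otimes k}$ and $\Phi^{\otimes k}$ padded with zero rows.

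### 5.3 A test that detects the rotation

Choose the skew-symmetric $2\times2$ matrix $J$ with $w_1^\top Jw_2=-1$. Define
$$\Sigma=\begin{pmatrix}0&-1/2\\-1/2&1\end{pmatrix},\qquad K=\Sigma\otimes J,\qquad \rho_z=\frac{I+zK}4\quad(z\in\mathbb C).$$
Then $K$ is skew-symmetric, $\operatorname{tr}\rho_z=1$, and $q_{y_1y_2}^\top\Sigma\, q_{y_1y_2}=y_2$. To a matrix $U$ we associate the polynomial
$$f_U(z)=\operatorname{tr}\big(\rho_z^{\otimes k}\,\Phi_k^\top U\,\Psi_k\big).$$

**Proposition 3.** *There is an absolute constant $r\in(0,1]$ such that:*

1. *$\rho_z\succeq0$ for $z$ on the segment $[-ir,ir]$;*
2. *$|f_U(z)|\le1$ for every $U\in\mathcal G^{\rm con}$ and every $z$ with $|z|\le r$ and $\operatorname{Re}z\le0$.*

The proof is in Appendix C. In contrast, Appendix D shows that $f_A(z)\approx e^{-k\varepsilon^2z/4}$, which exceeds $1$ in modulus in the left half-plane. On the imaginary segment, $|f_A-f_U|\le\|A-U\|$. Cauchy's theorem turns these three facts into the lower bound.

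## 6 Applications

### 6.1 Approximation of orthogonal matrices

The exact theorems suggest that orthogonal blocks cost nothing when the target is orthogonal. For approximation, the answer depends on the norm.

**Corollary 1.** *For a nested wiring, let $Q$ be orthogonal and let $A\in\mathcal G$ satisfy $\|Q-A\|=\eta\le1/5$. Then*
$$\min_{U\in\mathcal G^{\rm orth}}\|Q-U\|_F\le4\|Q-A\|_F,\qquad \operatorname{dist}(Q,\mathcal G^{\rm orth})\le4\eta+10m\eta^2 .$$
*On the other hand, for butterflies with $m\to\infty$ there are orthogonal matrices $Q$ with*
$$\operatorname{dist}(Q,\mathcal G)\le m^{-1/3},\qquad \operatorname{dist}(Q,\mathcal G^{\rm orth})\ge1-o(1).$$

*Proof.* We have $A^\top A-I=A^\top(A-Q)+(A-Q)^\top Q$. In either norm, this is at most $2.2$ times the norm of $A-Q$. Theorems 1 and 2 give the first part. For the second, take the polar factor of the matrix from Theorem 3 with $\delta=m^{-1/3}$. ∎

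### 6.2 1-Lipschitz layers

A common way to make a product 1-Lipschitz is to make each factor 1-Lipschitz. For deep $\mathcal{GS}$ layers, this misses even some nearly isometric maps.

**Corollary 2.** *For butterflies with $m\to\infty$ there are $A\in\mathcal G$ with $\|A\|=1$, defect $o(1)$, and $\operatorname{dist}(A,\mathcal G^{\rm con})\ge1-o(1)$.*

*Proof.* Normalize the matrix from Theorem 3 with $\delta=m^{-1/3}$. This moves it by at most $\delta$. ∎

For these matrices, contractive blocks asymptotically do no better than the zero matrix.

## 7 Concluding remarks

We determined the stability of the orthogonal-block property for perfect shuffles on $b^m$ coordinates and for block butterflies. The Frobenius bound is independent of depth. The spectral distance has an additional term $m\delta^2$, and blockwise polar rounding after balancing attains the optimal worst-case order.

## 8 Limitations

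Theorem 1 requires a nested wiring. We do not determine the spectral distance for other wirings, including general three-factor classes. The lower bound keeps the wiring fixed and does not exclude good approximations with more factors or different permutations. We have not optimized its constant, and the examples have dimension exponential in $m$. They establish worst-case behavior, and we make no claim about trained layers.

## A Related work

**Orthogonal $\mathcal{GS}$-matrices.** The $\mathcal{GS}$ class extends Monarch matrices [Dao et al., 2022]. The closest earlier results are the exact theorems of Gorbunov et al. [2024] and Aliev and Rakhuba [2026]. The latter paper also discusses hierarchical factorizations, and we do not claim the case $\delta=0$ as new. Theorem 2 is a quantitative form of their triangularization argument. Its use of the determinant is in the spirit of Henrici's [1962] estimates for triangular matrices.

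**Butterfly approximation.** Le et al. [2025] and Persson et al. [2026] give Frobenius-norm guarantees for approximation by butterflies with unconstrained factors. Our nestedness condition is close to the chainability condition of Le et al. Corollary 1 converts a sufficiently accurate approximation of an orthogonal matrix into one with orthogonal blocks.

**Stability of matrix properties.** Without structure, the polar factor is a nearest orthogonal matrix [Fan and Hoffman, 1955]. Almost commuting unitaries are a classical case in which an approximate relation cannot be repaired in the spectral norm [Voiculescu, 1983]. That obstruction is topological, whereas ours comes from positivity.

**Passivity.** The weights in Appendix C play the role of storage functions for dissipative systems [Willems, 1972]. Appendix D adapts the principle that analyticity and passivity force a phase to be monotone, as in Wigner's [1955] causality bound.

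## B Proof of Proposition 2

**One copy.** Put
$$\Delta=G_\varepsilon^\top G_\varepsilon-I,\qquad N_\varepsilon=(I-\Pi)+G_\varepsilon^\top(I-\Pi')G_\varepsilon .$$
We claim that, for small $\varepsilon$ and an absolute constant $C$,
$$-C\varepsilon N_\varepsilon\preceq\Delta\preceq C\varepsilon N_\varepsilon. \tag{6}$$

Every block of $M_\varepsilon$ is a hyperbolic rotation, so $M_\varepsilon$ preserves the quadratic form $I-2e_0e_0^\top$. Therefore
$$M_\varepsilon^\top M_\varepsilon-I=2M_\varepsilon^\top e_0e_0^\top M_\varepsilon-2e_0e_0^\top .$$
By (2), this matrix annihilates $W$. All other parts of $G_\varepsilon$ are orthogonal, so $\Delta\Psi=0$. Also $\|\Delta\|=O(\varepsilon)$.

By (4), $N_\varepsilon\Psi=0$. Conversely, let $h\in\ker N_0$. Then $h=\Pi h$, so $h$ is described by a $2\times3$ array. Let $a\in\mathbb R^2$ be its vector of row sums. By (2), the entries of $G_0h$ with zero tail and leading digits $00$ and $10$ are nonzero multiples of $q_{00}^\top a$ and $q_{10}^\top a$. Both vanish, so $a=0$ and $h\in\operatorname{range}\Psi$.

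Thus $N_0$ is positive definite on $(\operatorname{range}\Psi)^\perp$. By continuity, $N_\varepsilon\succeq c_1(I-\Psi\Psi^\top)$ for small $\varepsilon$ and an absolute $c_1>0$. This proves (6).

**Many copies.** Fix a vector $\xi$ and put $\xi_j=A_j\cdots A_1\xi$, with $\xi_0=\xi$. Define the projectors
$$X_j=I^{\otimes(j-1)}\otimes(I-\Pi)\otimes\Pi^{\otimes(k-j)},\qquad Y_j=\Pi'^{\otimes(j-1)}\otimes(I-\Pi')\otimes I^{\otimes(k-j)} .$$
The $X_j$ are mutually orthogonal, and so are the $Y_j$.

Apply (6), in tensor factor $j$, to the vector $\Theta_j\xi_{j-1}$. Since $G^{(j)}\Theta_j\xi_{j-1}=\Theta_j\xi_j$, we get
$$\big|\|\xi_j\|^2-\|\xi_{j-1}\|^2\big|\le C\varepsilon\big(\|X_j\xi_{j-1}\|^2+\|Y_j\xi_j\|^2\big).$$
For $i<j$, the projector $X_j$ commutes with $G^{(i)}$ and annihilates $\Theta_i$, so $X_jA_i=X_j$. Similarly, $Y_jA_i=Y_j$ for $i>j$. Hence $X_j\xi_{j-1}=X_j\xi$ and $Y_j\xi_j=Y_jA\xi$. Summing over $j$ gives
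$$\big|\|A\xi\|^2-\|\xi\|^2\big|\le C\varepsilon\big(\|\xi\|^2+\|A\xi\|^2\big).$$
For $C\varepsilon\le1/2$, the defect is therefore at most $4C\varepsilon$. ∎

## C Proof of Proposition 3

We use the following form of Finsler's lemma.

**Lemma 1.** *Let $\Xi$ be symmetric and $Z\succeq0$. Suppose that every $v\in\ker Z$ satisfies $v^\top\Xi v>0$ or $\Xi v=0$. Then $\Xi+\tau Z\succeq0$ for all large $\tau$.*

*Proof.* Restrict to the orthogonal complement of $\ker Z\cap\ker\Xi$. There, $v^\top\Xi v>0$ for every unit vector $v\in\ker Z$. On the compact set of unit vectors with $v^\top\Xi v\le0$, the form $v^\top Zv$ is therefore bounded away from zero. ∎

Let $\psi_x^\top$ and $\phi_x^\top$ be the rows of $\Psi$ and $\Phi$.

**Lemma 2.** *There are real symmetric $4\times4$ matrices $\alpha_t(x)$, for $1\le t\le5$ and $x\in\{0,1\}^5$, such that:*

*(a) $\alpha_t(x)$ does not depend on the digit $x_t$;*

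*(b) $\alpha_1(x)\preceq\dots\preceq\alpha_5(x)$;*

*(c) $\alpha_1(x)\psi_x=K\psi_x$ and $\alpha_5(x)\phi_x=K\phi_x$.*

*Proof.* **Isotropic subspaces.** Call $\mathcal E\subset\mathbb R^4$ isotropic if $u^\top Kv=0$ for all $u,v\in\mathcal E$. Every line is isotropic. So are the planes $\mathcal E_i=\mathbb R^2\otimes w_i$, and the planes $q\otimes\mathbb R^2$ with $q^\top\Sigma q=0$.

For an isotropic $\mathcal E$ with orthogonal projector $P_{\mathcal E}$, define the symmetric matrices
$$\alpha_{\mathcal E}=KP_{\mathcal E}-P_{\mathcal E}K,\qquad \alpha^\pm_{\mathcal E}=\alpha_{\mathcal E}\pm\tau(I-P_{\mathcal E}).$$
Each of them agrees with $K$ on $\mathcal E$. If $\mathcal F$ is also isotropic, then $\alpha_{\mathcal F}-\alpha_{\mathcal E}$ annihilates $\mathcal E\cap\mathcal F=\ker(2I-P_{\mathcal E}-P_{\mathcal F})$. By Lemma 1, for large $\tau$,
$$\alpha^-_{\mathcal E}\preceq\alpha^+_{\mathcal F}. \tag{7}$$

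**An intermediate weight.** Let $q\in\{q_{01},q_{11}\}$ and $c_i=q\otimes w_i$. Then $c_1+c_2+c_3=0$ and $c_1^\top Kc_2=-1$. We construct a symmetric $\beta_q$ such that, for large $\tau$,
$$\alpha^-_{\mathcal E_i}\preceq\beta_q\preceq\alpha^+_{\langle c_j\rangle}\qquad(i=1,2,\quad j=2,3). \tag{8}$$
Let $g=q\otimes w_2^\perp$, where $w_2^\perp$ is a unit vector orthogonal to $w_2$. Put
$$\beta_q=\alpha_{\langle c_2\rangle}+\mu\,gg^\top+\nu\,(I_2-qq^\top)\otimes I_2 .$$
The last term annihilates every $c_i$, and $g^\top c_2=0$. Hence $\beta_qc_2=Kc_2$. Since $g^\top c_1\ne0$, we can choose $\mu$ so that $c_1^\top\beta_qc_1=1$. Then
$$c_3^\top\beta_qc_3=1+2c_1^\top Kc_2=-1 .$$
Next choose $\nu$ so large that $\beta_q$ is positive definite on $\mathcal E_1$ and $d^\top\beta_qd>0$ for $d=q^\perp\otimes w_2$.

The four inequalities in (8) now follow from Lemma 1, with $Z$ the projector onto the orthogonal complement of the subspace in question:

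- On $\mathcal E_1$, the form $\beta_q-\alpha_{\mathcal E_1}$ is positive definite.
- On $\mathcal E_2=\langle c_2,d\rangle$, the matrix $\beta_q-\alpha_{\mathcal E_2}$ annihilates $c_2$, and its form is positive at $d$.
- The matrix $\alpha_{\langle c_2\rangle}-\beta_q$ annihilates $c_2$.
- The form $\alpha_{\langle c_3\rangle}-\beta_q$ equals $1$ at $c_3$.

Fix $\tau$ large enough for the finitely many instances of (7) and (8) used below.

**Assigning the weights.** For a word $x$, write $q=q_{x_1x_2}$ and $c_i=q\otimes w_i$. Define
$$\mathcal E(x)=\begin{cases}\mathcal E_1,&x_4x_5=00,\\ \mathcal E_2,&x_4x_5=10,\\ \mathcal E_3,&x_5=1,\end{cases}\qquad
\mathcal F(x)=\begin{cases}q\otimes\mathbb R^2,&x_2=0,\\ \langle c_1\rangle,&x_2x_3=11,\\ \langle c_2\rangle,&x_2x_3x_4=101,\\ \langle c_3\rangle,&x_2x_3x_4=100.\end{cases}$$
All these subspaces are isotropic. By Section 5.1 and $M_0=I$, we have $\psi_x\in\mathcal E(x)$ and $\phi_x\in\mathcal F(x)$. Set
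$$\alpha_1(x)=\alpha_2(x)=\alpha_3(x)=\alpha^-_{\mathcal E(x)},\qquad \alpha_5(x)=\alpha^+_{\mathcal F(x)},$$
$$\alpha_4(x)=\begin{cases}\alpha^-_{\mathcal E_3},&x_5=1,\\ \beta_q,&x_5=0,\ x_2x_3=10,\\ \alpha^+_{\mathcal F(x)},&\text{otherwise.}\end{cases}$$
In the last case $\mathcal F(x)$ does not depend on $x_4$, so (a) holds. Property (b) follows from (7) and (8). Property (c) follows from the two inclusions above. ∎

*Proof of Proposition 3.* Choose $r\in(0,1]$ so that $r\|K\|$ and all $r\|\alpha_t(x)\|$ are less than $1/2$. For imaginary $z$ with $|z|\le r$, the matrix $\rho_z$ is Hermitian and positive definite. This proves part 1.

Fix $z$ with $|z|\le r$ and $\operatorname{Re}z\le0$, and put
$$H_t(x)=\tfrac14\big(I+i(\operatorname{Im}z)K+(\operatorname{Re}z)\,\alpha_t(x)\big).$$
These matrices are Hermitian and positive definite, and they decrease with $t$ by (b). By (c),
$$H_1(x)\psi_x=\rho_z\psi_x,\qquad H_5(x)\phi_x=\rho_z\phi_x. \tag{9}$$

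For an index $x$ of $\mathrm{Bf}(b,m,s)$, let $x^{(1)},\dots,x^{(k)}$ be its first $k$ groups of five digits, with every digit greater than $1$ read as $1$. For $t=5(j-1)+a$, where $1\le j\le k$ and $1\le a\le5$, define
$$\mathbf H_t(x)=\bigotimes_{i<j}H_5(x^{(i)})\ \otimes\ H_a(x^{(j)})\ \otimes\ \bigotimes_{i>j}H_1(x^{(i)}).$$
Put $\mathbf H_0=\mathbf H_1$, and $\mathbf H_t=\mathbf H_{5k}$ for $t>5k$. Then $\mathbf H_{t-1}(x)\succeq\mathbf H_t(x)\succ0$. By (a), $\mathbf H_t$ is constant on each block of layer $t$.

Let $U=U_m\cdots U_1$ with $U_t\in\mathcal B_t$ and $\|U_t\|\le1$. Let $\ell_t(x)^\top$ be row $x$ of $U_t\cdots U_1\Psi_k$, and set
$$\mathsf e_t=\sum_x\ell_t(x)^\top\mathbf H_t(x)\,\ell_t(x).$$
A block of $U_t$ is a contraction $T$, and $\|TV\mathbf H^{1/2}\|_F\le\|V\mathbf H^{1/2}\|_F$ for all $V$ and all $\mathbf H\succ0$. Applying this block by block gives
$$\mathsf e_t\le\sum_x\ell_{t-1}(x)^\top\mathbf H_t(x)\,\ell_{t-1}(x)\le\mathsf e_{t-1}.$$
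By (9), $\mathsf e_0=\operatorname{tr}(\rho_z^{\otimes k}\Psi_k^\top\Psi_k)=1$. Hence $\mathsf e_m\le1$.

Let $\Phi_k(x)^\top$ be row $x$ of $\Phi_k$. Using (9) again,
$$f_U(z)=\sum_x\ell_m(x)^\top\mathbf H_m(x)\,\Phi_k(x),\qquad \sum_x\Phi_k(x)^\top\mathbf H_m(x)\,\Phi_k(x)=1 .$$
The Cauchy–Schwarz inequality gives $|f_U(z)|^2\le\mathsf e_m\le1$. ∎

## D Proof of Theorem 3

The matrix $\sqrt{1+\delta}\,I$ has defect $\delta$ and lies at distance at least $0.4\,\delta$ from every contraction. This settles the case $m<5$. For $m\ge5$, it remains to find an example at distance $\Omega(\min\{1,m\delta^2\})$, and to prove the asymptotic statement.

Take the matrix $A$ of Section 5.2 with
$$k=\lfloor m/5\rfloor,\qquad \varepsilon=\min\{c_0\delta,\ k^{-1/3}\},$$
where $c_0\le1/2$ is a sufficiently small absolute constant. By Proposition 2, the defect of $A$ is at most $\delta$. Put $\lambda=k\varepsilon^2/4$ and $\kappa=k\varepsilon^4$. Then
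$$\kappa\le\varepsilon\min\{1,\lambda\},\qquad \min\{1,\lambda\}\ge\tfrac{c_0^2}{36}\min\{1,m\delta^2\}. \tag{10}$$

**The polynomial $f_A$.** The matrices $G_\varepsilon\Psi$ and $\Phi$ differ only in the two branches whose second digit is $1$. In each of them, write $c_i=q\otimes w_i$ as before. The nonzero rows of $\Phi$ in that branch are $c_i^\top/\sqrt2$. By (3), the corresponding rows of $G_\varepsilon\Psi$ exceed them by
$$\frac{\varepsilon^2}{\sqrt2}\Big(\frac{c_i}2+\sum_{j<i}c_j\Big)^{\!\top}+O(\varepsilon^4).$$
Since $c_1+c_2+c_3=0$,
$$\sum_i\Big(\frac{c_i}2+\sum_{j<i}c_j\Big)^{\!\top}c_i=\frac12\Big\|\sum_ic_i\Big\|^2=0,\qquad
\sum_i\Big(\frac{c_i}2+\sum_{j<i}c_j\Big)^{\!\top}Kc_i=c_1^\top Kc_2=-1 .$$
Adding the two branches gives $\operatorname{tr}(\rho_z\Phi^\top G_\varepsilon\Psi)=1-\varepsilon^2z/4+O(\varepsilon^4)$, uniformly for $|z|\le1$. By (5),
$$f_A(z)=\exp\big(-\lambda z+O(\kappa)\big). \tag{11}$$

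**Comparison with contractive blocks.** Let $U\in\mathcal G^{\rm con}$ and $\eta=\|A-U\|$. We may assume $\eta\le1$. By (11), the function $g=f_U/f_A$ is holomorphic near the closed half-disc $\{|z|\le r,\ \operatorname{Re}z\le0\}$. The boundary of this half-disc consists of the segment $S=[-ir,ir]$ and a semicircle $\Gamma$.

On $S$, the matrix $\rho_z^{\otimes k}$ is positive semidefinite with trace one, so $|f_A-f_U|\le\eta$. On $\Gamma$, Proposition 3 gives $|f_U|\le1$. Together with (11), these bounds yield
$$|1-g|\le\eta+O(\kappa)\ \text{ on }S,\qquad |g|\le e^{\lambda\operatorname{Re}z}+O(\kappa)\ \text{ on }\Gamma. \tag{12}$$

Consider the form $ir\,(z-r)^{-2}\,dz$, whose pole lies outside the half-disc. On $\Gamma$, with $z=re^{i\varphi}$ and $\pi/2\le\varphi\le3\pi/2$, it equals the probability measure
$$d\omega=\frac{d\varphi}{4\sin^2(\varphi/2)} .$$
On $S$ its total variation is $\pi/2$. Apply Cauchy's theorem to $1-g$ times this form, and use (12):
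$$\frac\pi2\,\eta+O(\kappa)\ \ge\ \operatorname{Re}\int_\Gamma(1-g)\,d\omega\ \ge\ \int_\Gamma\big(1-e^{\lambda\operatorname{Re}z}\big)\,d\omega-O(\kappa).$$
For $0\le a\le1$ we have $1-e^{-\lambda a}\ge\frac a2\min\{1,\lambda\}$. The last integral is therefore at least $c_2\min\{1,\lambda\}$, where
$$c_2=\frac12\int_\Gamma|\operatorname{Re}z|\,d\omega>0$$
is absolute. By (10), the $O(\kappa)$ terms can be absorbed when $c_0$ is small enough. Thus $\eta=\Omega(\min\{1,m\delta^2\})$, as required.

**The limit $m\delta^2\to\infty$.** In this limit $\lambda\to\infty$ and $\kappa\to0$. Cauchy's theorem for $g$ and (12) give
$$2r\big(1-\eta-O(\kappa)\big)\le\Big|\int_Sg\,dz\Big|=\Big|\int_\Gamma g\,dz\Big|\le\int_\Gamma e^{\lambda\operatorname{Re}z}\,|dz|+O(\kappa).$$
The right-hand side tends to zero and does not depend on $U$, $b$ or $s$. Hence $\operatorname{dist}(A,\mathcal G^{\rm con})\ge1-o(1)$. ∎
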